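# Fairness under Risk Pooling: Double Points and a Generic Three-Group Barrier for Bounded Independent Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when *marginal fairness*, the insensitivity of a risk-based decision to the distribution of a protected attribute, survives the pooling of risks. We consider independent policyholders from $K$ protected groups, losses in a common bounded interval with atoms at both ends, and decisions that depend only on the distribution of the aggregate loss. A non-degenerate monotone fair rule exists for every portfolio if and only if the groups have equal means, or a curve built from their moment generating functions has a double point at parameters $b\le 0\le a$. In that case an explicit premium principle is insensitive to all finite perturbations. The condition holds on a non-empty open set of models with three groups, and fails on an open dense set with four or more. For risk-averse rules the limit is two groups. For integer-valued losses we also drop monotonicity. At a sufficiently large homogeneous portfolio, the influence functions of smooth exactly fair rules form a space whose dimension is given by the degree and arithmetic genus of the same curve. For generic models with four or more groups, such rules have zero sensitivity to every change in the loss distribution.

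**Keywords.** Fairness, discrimination, risk measures, stochastic dominance, risk pooling, insurance

## 1. Introduction

Insurance premiums contain a risk margin, so a fair pure premium does not guarantee a fair price. Huang and Pesenti [12] therefore impose fairness on the risk measure itself. They call a decision marginally fair if its derivative with respect to a distributional perturbation of a protected attribute vanishes. They achieve this by adjusting the weights of a generalized distortion risk measure. The adjusted weights may be negative and may depend on the protected attribute, and the guarantee is infinitesimal.

Risk margins are usually set for a portfolio and then allocated. If every allocated premium is insensitive to the protected attributes, so is their sum, whatever the allocation method. Fairness thus constrains the risk measure of the aggregate loss. This leads to our first question: *When does a monotone risk measure exist that is fair on pooled risks?* Since [12] also admits signed weights, there is a second: *Which rules are insensitive to finite perturbations if monotonicity is given up?*

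We answer these questions for independent policyholders with bounded losses that have atoms at zero and at the policy limit. Both answers depend on one object, the *composition curve*. It records the group shares in a large portfolio conditional on the realized loss per policy. Our contributions are as follows.

i) *A necessary and sufficient condition.* Non-degenerate monotone fair rules exist for all portfolios exactly when the group means agree or the composition curve has a balanced double point (Theorem 4.1). Two very different demands lead to this one condition. The first is marginal fairness, with one perturbation per policyholder and a rule tailored to the portfolio. The second is invariance under all finite perturbations.

ii) *A barrier at three groups.* The condition can hold robustly for three groups, but it fails generically for four (Corollary 4.3). When it fails, almost surely no large portfolio with sufficiently diverse proxies admits such a rule (Theorem 4.2). For risk-averse rules, a binary attribute and two tariff cells already give generic failure (Corollary 4.4). For a single policy there is no limit on the number of groups (Example 2.5).

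iii) *A classification without monotonicity.* For losses in $\{0,\dots,L\}$, we determine the influence functions of smooth exactly fair rules at homogeneous portfolios of at least $L$ policies (Theorem 5.3). For generic models with three groups, they come from $(L-1)(L-2)/2$ explicit premium principles. For generic models with four or more groups, they are constant (Corollary 5.4).

### 1.1. Related works

The closest works are [12] and that of Miao and Pesenti [15], who keep the premium principle and change the probability measure. Both solve projection problems under first-order constraints for a fixed model. Taturyan, Laclau, and Clémençon [17] study the stability of classifiers under changes in group proportions, using functionals that are affine in those proportions. Hansen, Weber, and Wüthrich [9] analyze trade-offs among tariff design, portfolio coverage, and anti-discrimination. Our results are existence and impossibility theorems in the spirit of [13]. They concern rules that are functions of the actual aggregate loss distribution. They do not restrict prices that use the protected attribute through the weights or the pricing measure, such as discrimination-free prices [14].

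The premium principles that emerge are known. They are logarithms of Gini means [6] of the exponentiated loss, and two-point mixtures of exponential premiums. General mixtures are characterized by additivity for independent risks in Goovaerts et al. [7] and in Mu, Pomatto, Strack, and Tamuz [16]. The latter also relate two-point mixtures of this form to the betweenness axiom. We assume neither additivity nor betweenness.

Our proofs draw on the Gibbs conditioning principle [3] and on the idea, from [1, 5, 16], of deriving stochastic dominance from moment generating functions. The basic dominance theorems there assume that the endpoints of the two distributions are strictly ordered. Demographic perturbations leave the endpoints fixed, so we prove a conditioning result that is uniform up to them. Section 5 reduces fairness to a problem on algebraic curves, to which we apply classical theorems [2, 8, 11].

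### 1.2. Road map

Section 2 introduces the setting and Section 3 the composition curve. Section 4 treats monotone rules and Section 5 signed weights. Section 6 gives a numerical illustration, and Section 7 concludes. Appendix A contains details on examples, Appendix B auxiliary results, and Appendix C the proofs.

## 2. Decision-making for pooled risks

### 2.1. Portfolios and decision rules

The protected attribute $D$ takes values in $\{1,\dots,K\}$, $K\ge2$. It may combine several characteristics; two binary ones give $K=4$. A *model* is a tuple $(F_1,\dots,F_K)$, where $F_k$ is the loss distribution of group $k$ within a tariff cell. Models and measures carry the total variation topology.

**Assumption 2.1.** Each $F_k$ is supported in $[0,L]$ and has atoms at $0$ and at $L$.

The atoms correspond to a claim-free year and to exhausting the policy limit. The assumption is in force throughout.

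Within the cell, the non-protected covariates $X_i$ of policyholder $i$ act as proxies. They determine the *mix* $p_i(k):=\mathbb P(D_i=k\mid X_i)$, a point of the open probability simplex $\mathcal S$. For $u\in\mathbb R^K$, write $F_u:=\sum_k u(k)F_k$. A *portfolio* is a vector $\mathbf p=(p_1,\dots,p_N)\in\mathcal S^N$. Policyholders are independent, so given the covariates the aggregate loss $S=Y_1+\dots+Y_N$ has distribution
$$G_{\mathbf p}:=F_{p_1}*\cdots*F_{p_N}.$$

Let $\mathcal M_N$ be the set of distributions on $[0,NL]$ with atoms at both ends. Let $\mathcal I_N$ be the set of non-decreasing real functions on $[0,NL]$, and $\mathcal C_N\subset\mathcal I_N$ the convex ones. For a signed measure $\nu$, put $\bar\nu(t):=\nu((t,\infty))$.

**Definition 2.2 (Decision rules).** A decision rule is a function $\rho\colon\mathcal M_N\to\mathbb R$. It is

i) *monotone* if $\rho(G)\le\rho(G')$ whenever $\int\ell\,dG\le\int\ell\,dG'$ for all $\ell\in\mathcal I_N$;

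ii) *risk averse* if the same holds with $\mathcal C_N$ in place of $\mathcal I_N$;

iii) *responsive* if it is monotone, and $\rho(G)<\rho(G')$ whenever $\inf_{0\le t<NL}\big(\bar G'(t)-\bar G(t)\big)>0$.

Law-invariant convex risk measures are risk averse [4]. Responsiveness is weaker than strict monotonicity. It excludes rules, such as the maximal loss, that are fair only because they ignore probabilities.

A bounded measurable $\ell$ is an *influence function* of $\rho$ at $G$ if
$$\tfrac{d}{d\tau}\rho(G+\tau\nu)\big|_{\tau=0}=\int\ell\,d\nu$$
whenever $G+\tau\nu\in\mathcal M_N$ for small $|\tau|$. A constant influence function means zero sensitivity to every such change.

**Example 2.3 (Distortion risk measures).** Let $\rho_\gamma(G)=\int_0^1G^{-1}(u)\gamma(u)\,du$ with $\gamma$ continuous on $[0,1]$. Its influence function is $\ell(y)=\int_0^y\gamma(G(t))\,dt$. This lies in $\mathcal I_N$ if $\gamma\ge0$, and in $\mathcal C_N$ if $\gamma$ is also non-decreasing.

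### 2.2. Fairness of a decision rule

We use the perturbation of categorical attributes from [12], applied to the distribution of $D_i$ given $X_i$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The perturbation sends $c_k=p(1)+\dots+p(k)$ to $\Phi\big(\Phi^{-1}(c_k)/(1+\delta)\big)$. At $\delta=0$ it moves $p$ in the direction $w_p$, where
$$w_p(k):=v_k-v_{k-1},\qquad v_k:=-\Phi^{-1}(c_k)\,\phi\big(\Phi^{-1}(c_k)\big),\qquad v_0=v_K=0.$$
Perturbing policyholder $i$ therefore moves $G_{\mathbf p}$ in the direction
$$\partial_iG_{\mathbf p}:=F_{p_1}*\cdots*F_{w_{p_i}}*\cdots*F_{p_N}.$$

**Definition 2.4 (Notions of fairness).**

i) An influence function $\ell$ is *multi-marginally fair* at $\mathbf p$ if $\int\ell\,d(\partial_iG_{\mathbf p})=0$ for $i=1,\dots,N$.

ii) A rule $\rho$ is *exactly fair* if $\rho(G_{\mathbf p})$ does not depend on $\mathbf p\in\mathcal S^N$. It is exactly fair *near* a portfolio if this holds in a neighborhood of that portfolio.

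In i), the influence function may be chosen afresh for each portfolio. In ii), no smoothness is required.

**Example 2.5 (A single policy).** For every $K$, there is a non-empty open set of models that admit a responsive, risk-averse, exactly fair rule for $N=1$; see Appendix A. The obstructions found below are thus caused by pooling.

## 3. The composition curve

For $a\in\mathbb R$, let $e_a(y):=e^{ay}$. Let $e_{-\infty}$ and $e_\infty$ be the indicators of the left and right endpoints of the loss range. Put $M_G(a):=\int e_a\,dG$ and $M_k:=M_{F_k}$. For every $a\in[-\infty,\infty]$, the map $G\mapsto M_G(a)$ is linear, and multiplicative under convolution.

**Definition 3.1 (Composition curve).** For $\pi\in\mathcal S$, the composition curve $\Gamma\colon[-\infty,\infty]\to\mathcal S$ is
$$\Gamma(a)(k):=\frac{\pi(k)M_k(a)}{\sum_j\pi(j)M_j(a)}.$$
A *balanced double point* is a pair $-\infty\le b\le0\le a\le\infty$ with $a\ne b$ and $\Gamma(a)=\Gamma(b)$.

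The curve is continuous and $\Gamma(0)=\pi$. The equality $\Gamma(a)=\Gamma(b)$ says that $M_k(a)/M_k(b)$ is the same for all $k$, so it does not depend on $\pi$.

By Gibbs conditioning, $\Gamma(a)$ describes the group shares of a large portfolio given a bad year ($a>0$) or a good year ($a<0$). At a balanced double point, a bad year and a good year, one of which may be average, look the same demographically.

**Proposition 3.2 (Double-point premiums).** *For $b\le0\le a$ with $a\neq b$, the rule*
$$H_{a,b}(G):=\frac1{a-b}\log\frac{M_G(a)}{M_G(b)},$$
*with the first factor omitted if $a-b=\infty$, is responsive and has a non-constant influence function in $\mathcal I_N$. If $b=0$, it is risk averse and the influence function lies in $\mathcal C_N$. If $(a,b)$ is a balanced double point, it is exactly fair for every $N$.*

For finite $a$ and $b$, the rule is cash invariant, and $H_{a,0}$ is the exponential premium. All these rules are additive over independent policies, so allocation is immediate.

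## 4. Achieving fairness with monotone decision rules

### 4.1. Existence

Our main result shows that if any non-degenerate monotone rules achieve fairness on all portfolios, then the mean or a double-point premium does.

**Theorem 4.1 (Fairness under pooling).** *Under Assumption 2.1, the following are equivalent.*

i) *For every $N$ and every $\mathbf p\in\mathcal S^N$, some non-constant $\ell\in\mathcal I_N$ is multi-marginally fair at $\mathbf p$.*

ii) *For every $N$, there is a responsive exactly fair rule.*

iii) *The group means are equal, or there is a balanced double point $(a,b)$.*

*The equivalence remains valid if one requires $\ell\in\mathcal C_N$ in i), risk aversion in ii), and $b=0$ in iii).*

We call the second equivalence the *risk-averse version*. The next result describes how fairness fails. For $\varepsilon\in(0,1)$, let $G^\varepsilon_{\mathbf p}$ be the convolution of the distributions $(1-\varepsilon)F_{p_i}+\varepsilon\delta_L$. That is, each policy's loss is independently replaced by a total loss with probability $\varepsilon$.

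**Theorem 4.2 (Failure of fairness).** *Let Assumption 2.1 hold, let iii) fail, and let $U\subset\mathcal S$ be non-empty and open.*

i) *Let $p_1,p_2,\dots$ be i.i.d. from a distribution whose support contains $U$. Almost surely, for all sufficiently large $N$, no non-constant $\ell\in\mathcal I_N$ is multi-marginally fair at $(p_1,\dots,p_N)$.*

ii) *There are $N$, portfolios $\mathbf p,\mathbf p'\in U^N$, and $\varepsilon>0$ such that, for every $n\ge1$ and every monotone rule $\rho$ on $\mathcal M_{nN}$,*
$$\rho\big(G_{\mathbf p'}^{*n}\big)\ \ge\ \rho\big((G^\varepsilon_{\mathbf p})^{*n}\big).$$

*If the risk-averse version of iii) fails, the same conclusions hold for $\ell\in\mathcal C_N$ and for risk-averse rules.*

In ii), $\varepsilon$ depends neither on the rule nor on $n$. Every monotone rule reacts to a purely demographic change at least as strongly as to a fixed deterioration of every policy, however many times the portfolio is replicated.

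### 4.2. The number of protected groups

**Corollary 4.3 (Three-group barrier).** *Consider the models satisfying Assumption 2.1.*

i) *For $K\ge4$, the conditions of Theorem 4.1 fail on an open dense set. In fact, starting from any model, they fail for Lebesgue-almost all $(s_2,\dots,s_K)$ near zero when $F_k$ is replaced by $F_k+s_k(\delta_L-\delta_0)$ for $k\ge2$.*

ii) *For $K\le3$, they hold on a non-empty open set.*

*In the risk-averse version, i) holds for $K\ge3$ and ii) for $K=2$.*

Decision rules form an infinite-dimensional class. Pooling leaves only the two parameters $a$ and $b$ with which to meet $K-1$ constraints.

### 4.3. Several tariff cells

Now let cells $j=1,\dots,J$ have group distributions $F_{j,k}$, each satisfying Assumption 2.1, and let portfolios contain policies from any cells. An obstruction within one cell remains an obstruction. For risk-averse rules, the cells must also agree on the parameter.

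**Corollary 4.4 (Risk-averse tariffs).** *Every portfolio admits a non-constant multi-marginally fair $\ell\in\mathcal C_N$ if and only if one of the following holds.*

i) *The group means agree within every cell.*

ii) *There is a single $a\in(0,\infty]$ such that, in every cell $j$, $M_{F_{j,k}}(a)$ does not depend on $k$.*

*If $J(K-1)\ge2$, both fail on an open dense set of models.*

## 5. Fairness with signed weight functions

We now drop monotonicity. In exchange, we ask for insensitivity in all directions and for continuity. Fix $\pi\in\mathcal S$ and the homogeneous portfolio $\boldsymbol\pi=(\pi,\dots,\pi)$.

**Definition 5.1 (Stable fairness).** An influence function $\ell$ is *stably fair* at $\boldsymbol\pi$ if there are uniformly bounded measurable functions $\ell_{\mathbf p}$, for $\mathbf p$ near $\boldsymbol\pi$, such that $\ell_{\mathbf p}\to\ell$ pointwise as $\mathbf p\to\boldsymbol\pi$ and
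$$\int\ell_{\mathbf p}\;d\big(F_{p_1}*\cdots*F_{p_{i-1}}*F_u*F_{p_{i+1}}*\cdots*F_{p_N}\big)=0\tag{5.1}$$
for all $i$ and all $u$ with $\sum_ku(k)=0$.

This covers every *smooth* rule that is exactly fair near $\boldsymbol\pi$, meaning one whose influence functions are locally bounded and pointwise continuous in $\mathbf p$. Generalized distortion risk measures with continuous signed weights are smooth. The definition also covers rules that are recalibrated to each portfolio, provided the recalibration is continuous.

**Proposition 5.2 (From marginal to joint fairness).** *A bounded measurable $\ell$ is stably fair at $\boldsymbol\pi$ if and only if $\mathbb E[\ell(S)\mid D_1,\dots,D_N]$ is constant. In that case, $G\mapsto\int\ell\,dG$ is exactly fair.*

Each portfolio imposes only $N(K-1)$ constraints in (5.1). Continuity turns these into one constraint for every configuration of protected attributes.

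For the rest of this section, $F_\pi$ has support $\{0,1,\dots,L\}$ and the $F_k$ are not all equal. The values may be monetary units, or claim counts when the groups share a severity distribution. Up to constants, the stably fair influence functions form the space
$$\mathcal L_N:=\big\{\ell\colon\{0,\dots,NL\}\to\mathbb R\ \big|\ \mathbb E[\ell(S)\mid D_1,\dots,D_N]=0\big\}.$$

Write $P_G(z)=\sum_yG(\{y\})z^y$, $P_k:=P_{F_k}$, and $P_\pi:=P_{F_\pi}$. Let $n\ge2$ be the dimension of the complex span $V$ of $P_1,\dots,P_K$. The map $z\mapsto[P_1(z):\dots:P_K(z)]$ extends to the Riemann sphere. Its image $C$ is an irreducible projective curve, the complex counterpart of $\Gamma$. Let $d$ be its degree and $g$ its arithmetic genus.

We have $d\le L$, with equality exactly when the $P_k$ have no common zero and the map is generically injective. In that case $g$ counts the singular points of $C$, with each ordinary double point contributing one. Let $Z$ be the finite set of their preimages. For $\pi$ outside finitely many hyperplanes, $P_\pi$ has no zero in $Z$. For such $\pi$, let $\Theta$ be the space of finite complex linear combinations of evaluations and derivatives at points of $Z$ that annihilate the algebra $\mathbb C[P_1/P_\pi,\dots,P_K/P_\pi]$.

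**Theorem 5.3 (Classification).** *In this integer-valued setting, let $N\ge d+2-n$, which holds in particular for $N\ge L$. Then*
$$\dim\mathcal L_N=N(L-d)+g.$$
*If $d=L$ and $P_\pi$ has no zero in $Z$, then $\mathcal L_N$ consists exactly of the influence functions at $G_{\boldsymbol\pi}$, normalized to mean zero, of the rules*
$$H_\theta(G):=\operatorname{Re}\,\theta\big(\log(P_G/P_\pi^N)\big),\qquad\theta\in\Theta.$$
*These rules are defined near $G_{\boldsymbol\pi}$ and are exactly fair near $\boldsymbol\pi$.*

An ordinary double point with finite preimages $z_1,z_2$ contributes, up to constants, the real and imaginary parts of $\log\big(P_G(z_1)/P_G(z_2)\big)$. The premiums of Proposition 3.2 correspond to $z_1=e^a$ and $z_2=e^b$.

**Corollary 5.4 (Generic models).** *The following hold outside a proper algebraic subset of the models on $\{0,\dots,L\}$.*

i) *If $K=3$, $L\ge3$, and $N\ge L-1$, then $C$ has $(L-1)(L-2)/2$ ordinary double points and no other singularities, and $\dim\mathcal L_N=(L-1)(L-2)/2$.*

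ii) *If $K\ge4$, then for all $N\ge 1$,*
$$\dim\mathcal L_N=\max\Big\{0,\ NL+1-\binom{N+K-1}{K-1}\Big\}.$$

Signed weights therefore do not remove the barrier for stably fair rules. Once the dimension in ii) is zero, a smooth exactly fair rule has zero sensitivity at $G_{\boldsymbol\pi}$ to every change in the aggregate loss distribution on $\{0,\dots,NL\}$.

## 6. Numerical illustration

**Example 6.1 (Three groups).** On $\{0,1,2,3\}$, let
$$F_1=\tfrac1{20}(1,14,1,4),\qquad F_2=\tfrac1{20}(4,1,14,1),\qquad F_3=\tfrac1{20}(5,5,5,5).$$
The means are $1.4$, $1.6$, and $1.5$, so the pure premium depends on the mix. For $a=-b=\log3$, the values $M_k(a)$ are $8$, $8$, and $10$, and $M_k(b)=M_k(a)/27$. Hence
$$H_{a,b}=\log_9\frac{\mathbb E[3^S]}{\mathbb E[3^{-S}]}$$
equals $3N/2$ for every portfolio. For groups 1 and 2 alone, the exponential premium $H_{a,0}$ is exactly fair. Both double points persist under small changes of the model; see Appendix A.

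With more groups, small portfolios already suffice. Table 1 is computed from Corollary 5.4.

| | $L=4$ | $L=100$ | $L=1000$ |
|---|---|---|---|
| $K=4$ | 2 | 22 | 75 |
| $K=10$ | 1 | 4 | 7 |

*Table 1. Smallest $N$ with $\mathcal L_N=\{0\}$ in a generic model.*

## 7. Conclusions

For bounded independent losses with atoms at both ends, the existence of monotone fair rules on all portfolios is decided by the group means and the balanced double points of the composition curve. Generically this allows at most three protected groups, or two under risk aversion. Beyond that limit, a responsive premium that is fair on all portfolios must use information other than the distribution of the aggregate loss.

Several problems remain open. We do not bound the portfolio size in Theorem 4.2, and we do not treat heavy tails or common shocks. For monotone rules that are not risk averse, we do not determine the exact criterion with several tariff cells.

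## Appendix A. Additional details on examples

**Example 2.5.** Take $K+1$ points of $[0,L]$, including both endpoints. Choose $K$ linearly independent distributions with full support on these points and a common value of $\int e^y\,dF_k$. This is possible because the condition defines a $K$-dimensional subspace containing a positive vector.

Choose polynomials $\psi_1,\dots,\psi_K$ such that the matrix $(\int\psi_j\,dF_k)$ is invertible. For every nearby model, there are then small $\eta_j$ such that $\ell(y)=e^y+\sum_j\eta_j\psi_j(y)$ has the same expectation in all groups. This $\ell$ is strictly increasing and convex on $[0,L]$, so $G\mapsto\int\ell\,dG$ is the required rule.

**Example 6.1.** The tilted means $M_k'/M_k$ are $2.4,\,2.1,\,2.55$ at $a$ and $0.9,\,0.6,\,0.45$ at $b$. The equations
$$\log\frac{M_k(a)M_3(b)}{M_k(b)M_3(a)}=0,\qquad k=1,2,$$
thus have a Jacobian in $(a,b)$ with rows $(-0.15,-0.45)$ and $(-0.45,-0.15)$. Its determinant is $-0.18$. The equation $\log(M_1(a)/M_2(a))=0$ has derivative $0.3$. The implicit function theorem gives solutions for all nearby models. Rescaling covers every $L>0$.

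## Appendix B. Auxiliary results

Fix $\pi\in\mathcal S$. Under $\mathbb P$, let $(D_i,Y_i)$ be i.i.d., with $D_i\sim\pi$ and $Y_i\sim F_k$ given $D_i=k$. Let $\mu$ and $\sigma^2>0$ be the mean and variance of $Y_1$. Under $\mathbb P_a$, the pairs are i.i.d., each with density proportional to $e_a(Y_i)$ relative to its original distribution. Then $D_i\sim\Gamma(a)$, and
$$m(a):=\mathbb E_a[Y_1]-\mu$$
is an increasing homeomorphism from $[-\infty,\infty]$ onto $[-\mu,L-\mu]$.

For smooth $f$ on $\mathcal S$ with $f(\pi)=0$, define the continuous function
$$f^\sharp(a):=\frac{f(\Gamma(a))}{m(a)}\quad(a\ne0),\qquad f^\sharp(0):=\frac{\nabla f(\pi)\cdot\Gamma'(0)}{\sigma^2}.$$
Since $\Gamma'(0)(k)=\operatorname{Cov}(\mathbb 1_{\{D_1=k\}},Y_1)$, we have $\Gamma'(0)=0$ exactly when the group means agree.

In the first two lemmas, $r$ is fixed and $\xi$ is a function of $(D_1,\dots,D_r)$ with $\mathbb E[\xi]=0$. Let $R(q)$ be its expectation when the $D_i$ are i.i.d. with distribution $q$. This is a polynomial with $R(\pi)=0$. For $N\ge r$, put
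$$\nu_N(\cdot):=\mathbb E[\xi;\,S\in\cdot],\qquad T:=S/N-\mu.$$

**Lemma B.1 (Uniform conditioning).** *As $N\to\infty$,*
$$\sup_{0\le t<NL}\left|\frac{\bar\nu_N(t)}{\mathbb E[T;\,S>t]}-R^\sharp\big(m^{-1}(t/N-\mu)\big)\right|\to0.$$

*Proof.* We argue along subsequences. Take thresholds $t_N$ such that $s_N:=t_N/N-\mu$ has constant sign and tends to some $m(a)$, and such that $\sqrt N|s_N|$ converges in $[0,\infty]$.

Suppose $s_N\ge0$, and let $A=\{S>t_N\}$. We must show that
$$\mathbb E[\xi\mid A]\big/\mathbb E[T\mid A]\to R^\sharp(a).\tag{B.1}$$
The argument below also works for the event $\{S\ge t_N\}$ with $t_N\le NL$. Since $\xi$ and $T$ are centered, the case $s_N<0$ then follows by passing to the complementary event and replacing $Y_i$ by $L-Y_i$.

Let $\hat\pi$ be the empirical distribution of $D_1,\dots,D_N$. The event $A$ is symmetric, so in $\mathbb E[\xi\mid A]$ we may average $\xi$ over all $r$-tuples of distinct indices. The average over all $r$-tuples is $R(\hat\pi)$, and the fraction with a repeated index is $O(1/N)$. Hence
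$$\mathbb E[\xi\mid A]=\mathbb E[R(\hat\pi)\mid A]+O(1/N).\tag{B.2}$$

*Case 1: $\sqrt Ns_N\to x<\infty$.* Here $a=0$. The vector $\sqrt N(\hat\pi-\pi,T)$ has bounded second moments. It converges in distribution to a centered Gaussian vector $(W,W_0)$ with $\mathbb E[W\mid W_0]=\Gamma'(0)W_0/\sigma^2$. Also,
$$R(q)=\nabla R(\pi)\cdot(q-\pi)+O(|q-\pi|^2).$$
Put $\beta:=\mathbb E[W_0\mid W_0>x]>0$. Uniform integrability gives $\sqrt N\,\mathbb E[T\mid A]\to\beta$ and $\sqrt N\,\mathbb E[R(\hat\pi)\mid A]\to R^\sharp(0)\beta$. With (B.2), this proves (B.1).

*Case 2: $\sqrt Ns_N\to\infty$.* We claim that there are finite $a_N>0$ and $\kappa_N\ge1$ such that
$$a_N\to a,\qquad\kappa_N=o\big(Nm(a_N)^2\big),\qquad\mathbb P(\,\cdot\mid A)\le e^{\kappa_N}\,\mathbb P_{a_N}\tag{B.3}$$
on events determined by the first $N$ pairs.

If $a<\infty$, choose $a_N$ with $m(a_N)=s_N$. Then $a_N=O(s_N)$, because $m'$ is bounded away from zero on compact sets. The density of $\mathbb P(\cdot\mid A)$ with respect to $\mathbb P_{a_N}$ is
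$$\frac{e^{-a_N(S-t_N)}\mathbb 1_A}{\mathbb E_{a_N}[e^{-a_N(S-t_N)};A]}\le\frac{e^{a_N\sqrt N}}{\mathbb P_{a_N}(0<S-t_N\le\sqrt N)}.$$
Under $\mathbb P_{a_N}$, the sum $S$ has mean $t_N$. Its summands are bounded, and their variance has a positive limit. By the Lindeberg theorem, the last denominator has a positive limit. Thus (B.3) holds with $\kappa_N=O(1+\sqrt Ns_N)$.

If $a=\infty$, choose $a_N\to\infty$ so slowly that $a_N(L-t_N/N)\to0$. Since $A\supset\{S=NL\}$, the density is at most
$$\left(\frac{\mathbb E[e^{a_N(Y_1-L)}]}{\mathbb P(Y_1=L)}\;e^{a_N(L-t_N/N)}\right)^{N}=e^{o(N)}.$$
As $m(a_N)\to L-\mu>0$, this gives (B.3) again.

Now let $\Delta:=|\hat\pi-\Gamma(a_N)|+|T-m(a_N)|$. Hoeffding's inequality under $\mathbb P_{a_N}$, together with (B.3), gives
$$\mathbb P(\Delta>x\mid A)\le c_1e^{\kappa_N-c_2Nx^2},$$
with $c_1,c_2>0$ independent of $N$. Integrating the minimum of this bound and $1$ yields
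$$\mathbb E[\Delta\mid A]=O\big(\sqrt{\kappa_N/N}\big)=o(m(a_N)).$$
Since $R$ is Lipschitz on the simplex and $1/N=o(m(a_N))$, it follows from (B.2) that
$$\mathbb E[\xi\mid A]=R(\Gamma(a_N))+o(m(a_N)),\qquad\mathbb E[T\mid A]=m(a_N)(1+o(1)).$$
The ratio is $R^\sharp(a_N)+o(1)$, which proves (B.1). ∎

Let $\mathcal K$ stand for $\mathcal I$ or $\mathcal C$. Call a signed measure $\nu$ on $[0,NL]$ with total mass zero *$\mathcal K$-positive* if, for some $c>0$,
$$\int\ell\,d\nu\ge c\,\big(\ell(NL)-\ell(0)\big)\qquad\text{for all }\ell\in\mathcal K_N.$$

**Lemma B.2 (Positivity).** *If $R^\sharp>0$ on $[-\infty,\infty]$, then $\nu_N$ is $\mathcal I$-positive for all large $N$. If $R^\sharp>0$ on $[0,\infty]$, then $\nu_N$ is $\mathcal C$-positive for all large $N$.*

*Proof.* For $0\le t<NL$, distinguishing $t<N\mu$ from $t\ge N\mu$ gives
$$\mathbb E[T;\,S>t]\ge\min\{\mu\,\mathbb P(S=0),\ (L-\mu)\,\mathbb P(S=NL)\}>0.$$
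In the first case, Lemma B.1 therefore yields $\bar\nu_N\ge c_N>0$ on $[0,NL)$ for large $N$. Taking limits, $\nu_N([t,NL])\ge c_N$ for $0<t\le NL$. Integrating over the upper level sets of $\ell\in\mathcal I_N$ proves the claim.

In the second case, $R^\sharp>0$ on $[-\alpha,\infty]$ for some finite $\alpha>0$. Put $t_*:=N(\mu+m(-\alpha))$. As before, $\bar\nu_N\ge c_N>0$ on $[t_*,NL)$ for large $N$. Moreover,
$$\int_0^{NL}\bar\nu_N(t)\,dt=\mathbb E[\xi S]=\tfrac{d}{da}\mathbb E_a[\xi]\big|_{a=0}=\sigma^2R^\sharp(0)>0.$$
By Hoeffding's inequality,
$$\int_0^{t_*}|\bar\nu_N(t)|\,dt\le NL\,\|\xi\|_\infty\,\mathbb P(S\le t_*)\to0.$$
Hence, for large $N$, there is $c>0$ with
$$\int(y-t)_+\,\nu_N(dy)=\int_t^{NL}\bar\nu_N(s)\,ds\ge c\,(NL-t),\qquad0\le t<NL.$$
For $\ell\in\mathcal C_N$, the function $\ell-\ell(0)$ is a mixture, with total weight $\ell(NL)-\ell(0)$, of the functions $(y-t)_+/(NL-t)$ and their limit $\mathbb 1_{\{NL\}}$. The claim follows. ∎

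**Lemma B.3 (Persistence).** *$\mathcal K$-positivity is an open property among signed measures on $[0,NL]$ with total mass zero. It is preserved under convolution with any $F_p$, $p\in\mathcal S$.*

*Proof.* Openness follows from $|\int\ell\,d(\nu-\nu')|\le\|\nu-\nu'\|\,(\ell(NL)-\ell(0))$.

For $\ell\in\mathcal K_{N+1}$, the function $\tilde\ell(y):=\int\ell(y+z)F_p(dz)$ lies in $\mathcal K_N$, and $\int\ell\,d(\nu*F_p)=\int\tilde\ell\,d\nu$. Let $\eta$ be the smaller of the masses of $F_p$ at $0$ and $L$. Then
$$\tilde\ell(NL)-\tilde\ell(0)\ge\eta\,\big[\ell(NL)-\ell(0)+\ell((N+1)L)-\ell(L)\big]\ge\eta\,\big[\ell((N+1)L)-\ell(0)\big].\qquad∎$$

For the last lemma, put
$$\langle u,q\rangle:=\sum_k\frac{u(k)q(k)}{\pi(k)},\qquad f_p(q):=\frac{\langle w_p,q\rangle}{\langle p,q\rangle}.$$
Note that $f_p(\pi)=0$.

**Lemma B.4 (One perturbation suffices).** *Let $U\subset\mathcal S$ be non-empty and open. The closed linear span of $\{f_p^\sharp:p\in U\}$ in $C[-\infty,\infty]$ contains $f^\sharp$ for every smooth $f$ with $f(\pi)=0$.*

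*Proof.* Let $\zeta$ be a finite signed measure that annihilates $f_p^\sharp$ for all $p\in U$. By the Hahn–Banach and Riesz theorems, it suffices to show that $\zeta$ annihilates $f^\sharp$. Define
$$\Psi(p):=\int\big(\log\langle p,\cdot\rangle\big)^\sharp\,d\zeta.$$

The vector $h(a):=(\Gamma(a)-\pi)/m(a)$ extends continuously to $a=0$ and is bounded. The quantity $\langle p,\Gamma(a)\rangle=1+m(a)\langle p,h(a)\rangle$ is bounded away from zero, uniformly in $a$ and in $p$ in the closed simplex, because the curve is a compact subset of $\mathcal S$. The function $\log(1+x)/x$ is holomorphic for $\operatorname{Re}x>-1$. Hence $\Psi$ is real analytic near the closed simplex.

The derivative of $\Psi$ at $p$ in the direction $w_p$ is $\int f_p^\sharp\,d\zeta$. It is analytic on $\mathcal S$ and vanishes on $U$, so it vanishes on $\mathcal S$. Thus $\Psi$ is constant along the flow of $w$, which is given by
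$$c_k(\tau)=\Phi\big(e^{-\tau}\Phi^{-1}(c_k)\big).$$
If $p(1)>1/2$, the flow line through $p$ tends to $(1,0,\dots,0)$ as $\tau\to-\infty$. So $\Psi$ is constant on an open set, and therefore on $\mathcal S$.

For $\sum_ku(k)=0$, expand $\Psi(\pi+\tau u)$ in powers of $\tau$. This shows that $\zeta$ annihilates $(\langle u,\cdot\rangle^j)^\sharp$ for every $j\ge1$. The forms $\langle u,\cdot\rangle$ are exactly the affine functions on $\mathcal S$ that vanish at $\pi$. By polarization, their powers span all polynomials that vanish at $\pi$.

Finally, such polynomials approximate $f$ in $C^1$ on the convex hull of the curve. For any smooth $\tilde f$ vanishing at $\pi$, we have $|\tilde f^\sharp(a)|\le|h(a)|\sup|\nabla\tilde f|$, with the supremum taken over that hull. Hence $\zeta$ annihilates $f^\sharp$. ∎

## Appendix C. Proofs

**Proof of Proposition 3.2.** The functions $e_a$ and $-e_b$ lie in $\mathcal I_N$, and at least one is non-constant. This gives responsiveness. The influence function is a positive multiple of $e_a/M_G(a)-e_b/M_G(b)$. The statements for $b=0$ follow from $e_a\in\mathcal C_N$.

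At a double point, $M_k(a)=\kappa M_k(b)$ for some $\kappa>0$ and all $k$. Linearity and multiplicativity then give $M_{G_{\mathbf p}}(a)=\kappa^NM_{G_{\mathbf p}}(b)$ for every $\mathbf p$. ∎

**Proof of Theorem 4.2.** Choose $\pi\in U$. In the monotone version, let $\mathcal K=\mathcal I$ and $I=[-\infty,\infty]$. In the risk-averse version, let $\mathcal K=\mathcal C$ and $I=[0,\infty]$.

*Step 1: Separation.* The means differ, so $f_0(q):=\Gamma'(0)\cdot(q-\pi)$ satisfies $f_0^\sharp>0$ on some interval $[-\alpha,\alpha]$.

In the monotone version, the compact sets $\Gamma([\alpha,\infty])$ and $\Gamma([-\infty,0])$ are disjoint. Take a smooth $\chi_+\ge0$ that equals $1$ on the first and vanishes near the second. Choose $\chi_-$ in the same way for $\Gamma([-\infty,-\alpha])$ and $\Gamma([0,\infty])$. In the risk-averse version, take $\chi_+\ge0$ equal to $1$ on $\Gamma([\alpha,\infty])$ and vanishing near $\pi$, and put $\chi_-=0$.

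In both versions, $(\chi_+-\chi_-)^\sharp$ is non-negative on $I$, and at least $1/L$ where $|a|\ge\alpha$. For large $B$, the function $f=f_0+B(\chi_+-\chi_-)$ therefore has $f^\sharp>0$ on $I$.

*Step 2: A portfolio with no fair rule.* By Lemma B.4, there are $p_1,\dots,p_r\in U$ and $\lambda_1,\dots,\lambda_r\in\mathbb R$ with $\sum_i\lambda_if_{p_i}^\sharp>0$ on $I$. Put
$$\xi:=\sum_{i\le r}\lambda_i\,\frac{w_{p_i}(D_i)}{\pi(D_i)}\prod_{j\le r,\ j\ne i}\frac{p_j(D_j)}{\pi(D_j)}.$$
Then $\mathbb E[\xi]=0$, and
$$R(q)=\prod_{j\le r}\langle p_j,q\rangle\;\sum_{i\le r}\lambda_if_{p_i}(q).\tag{C.1}$$
Thus $R^\sharp>0$ on $I$. For the portfolio $\mathbf p=(p_1,\dots,p_r,\pi,\dots,\pi)\in U^N$, we have
$$\nu_N=\sum_{i\le r}\lambda_i\,\partial_iG_{\mathbf p}.$$
By Lemma B.2, we can fix $N$ so that $\nu_N$ is $\mathcal K$-positive. A multi-marginally fair $\ell\in\mathcal K_N$ has $\int\ell\,d\nu_N=0$, and is therefore constant.

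*Step 3: Random portfolios.* By Lemma B.3, a $\mathcal K$-positive combination of the perturbation directions exists for all portfolios in some neighborhood $U_1\times\dots\times U_N$ of $\mathbf p$. It continues to exist when further policies are added. Each $U_i$ has positive probability, so the random sequence almost surely contains distinct terms in $U_1,\dots,U_N$. This proves i).

*Step 4: Finite perturbations.* Define $\mathbf p'$ by $p_i':=p_i+\tau\lambda_iw_{p_i}$ for $i\le r$, leaving the other mixes unchanged. Then $G_{\mathbf p'}-G_{\mathbf p}=\tau\nu_N+O(\tau^2)$ in total variation. For small $\tau>0$, we have $\mathbf p'\in U^N$, and this difference is $\mathcal K$-positive. For small $\varepsilon>0$, so is $G_{\mathbf p'}-G^\varepsilon_{\mathbf p}$. The orders generated by $\mathcal I$ and $\mathcal C$ are preserved under convolution, which proves ii). ∎

**Proof of Theorem 4.1.** Suppose iii) holds. The mean, or the rule of Proposition 3.2, is responsive and exactly fair. Its influence function at $G_{\mathbf p}$ is non-constant and non-decreasing. It is multi-marginally fair, because $G_{\mathbf p}$ is affine in each $p_i$. This gives i) and ii), including the risk-averse version.

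Suppose iii) fails. Then Theorem 4.2 i) refutes i). A coupling gives
$$\bar G^\varepsilon_{\mathbf p}(t)-\bar G_{\mathbf p}(t)\ge\varepsilon^NG_{\mathbf p}(\{0\})>0,\qquad0\le t<NL.$$
By Theorem 4.2 ii), every responsive rule (risk averse, in that version) satisfies $\rho(G_{\mathbf p'})\ge\rho(G_{\mathbf p}^\varepsilon)>\rho(G_{\mathbf p})$. This refutes ii). ∎

**Proof of Corollary 4.3.** Example 6.1 proves ii).

For i), we first show that condition iii) of Theorem 4.1 is closed. Equality of means is clearly closed. Take a convergent sequence of models with balanced double points $(a_j,b_j)$, and pass to a subsequence along which these tend to $(a,b)$. The composition curves converge uniformly, because after division by $\max\{1,e^{aL}\}$ the functions $M_k(a)$ converge uniformly and are bounded away from zero. If $a\ne b$, the limit is a balanced double point. If $a=b=0$, the premiums $H_{a_j,b_j}$ of the groups converge to the group means, which are then equal.

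Next, $(a,b)$ is a double point of the shifted model if and only if, for all $k\ge2$,
$$M_k(a)M_1(b)-M_k(b)M_1(a)+s_k\,\beta(a,b)=0,$$
where
$$\beta(a,b):=\big(e_a(L)-e_a(0)\big)M_1(b)-\big(e_b(L)-e_b(0)\big)M_1(a)>0.$$
So $(a,b)$ determines $s$. Treating infinite parameters separately, the exceptional vectors $s$ lie in finitely many smooth images of sets of dimension at most two, or at most one if $b=0$. Equal means add at most one point. This is a null set in $\mathbb R^{K-1}$ if $K\ge4$, or if $K\ge3$ and $b=0$. ∎

**Proof of Corollary 4.4.** Sufficiency follows by using the mean or $H_{a,0}$.

For necessity, suppose both conditions fail. Regard a block of one policy from each cell as a single policy, with $K^J$ groups and loss range $[0,JL]$. It satisfies Assumption 2.1. With base mix $\pi^{\otimes J}$, its composition curve is the product of the cell curves $\Gamma_j$, and $m=\sum_jm_j$. Put
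$$\varphi_j(q):=\Gamma_j'(0)\cdot(q-\pi)+B\,|q-\pi|^2.$$
Some $\Gamma_j'(0)$ is non-zero, and $\sum_j|\Gamma_j(a)-\pi|^2>0$ for $a\in(0,\infty]$. Hence $\sum_j\varphi_j(\Gamma_j(a))/m(a)>0$ on $[0,\infty]$ for large $B$.

Apply Lemma B.4 in each cell, using $0<m_j/m\le1$. This yields cells $j_i$, mixes $p_i$, and coefficients $\lambda_i$, for $i\le r$, with
$$\sum_{i\le r}\lambda_i\,f_{p_i}(\Gamma_{j_i}(a))\big/m(a)>0\qquad\text{on }[0,\infty].$$
In block $i\le r$, give the policy from cell $j_i$ the mix $p_i$. Give all other policies the mix $\pi$. Define $\xi$ as in Step 2 above, using these $r$ policies. As in (C.1), $R^\sharp>0$ on $[0,\infty]$. Lemma B.2, applied to blocks, then gives a portfolio with no non-constant multi-marginally fair influence function that is non-decreasing and convex.

The last claim follows as in Corollary 4.3. The one parameter $a$ now determines all $J(K-1)$ shifts. ∎

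**Proof of Proposition 5.2.** Let $\ell$ be stably fair, and let $\sum_ku(k)=0$. Take $p_i=\pi+t_iu$ with small distinct numbers $t_i$. By Lagrange interpolation, the products $\prod_{j\ne i}(x+t_jy)$, $i=1,\dots,N$, form a basis of the homogeneous polynomials of degree $N-1$ in $(x,y)$. Substitute $x=F_\pi$ and $y=F_u$, with convolution as the product. Linear combinations of (5.1) then give
$$\int\ell_{\mathbf p}\;d\big(F_u^{*j}*F_\pi^{*(N-j)}\big)=0,\qquad j=1,\dots,N.$$

These measures do not depend on the $t_i$. Letting $t_i\to0$, dominated convergence gives the same identities for $\ell$. By polarization,
$$\int\ell\;d\big(F_{u_1}*\cdots*F_{u_j}*F_\pi^{*(N-j)}\big)=0$$
for all $j\ge1$ and all zero-sum vectors $u_1,\dots,u_j$. Write $F_k=F_\pi+(F_k-F_\pi)$ and expand. This yields $\int\ell\,d(F_{k_1}*\cdots*F_{k_N})=\int\ell\,dF_\pi^{*N}$ for all $k_1,\dots,k_N$, as required.

Conversely, if the conditional expectation is constant, then so is $\mathbf p\mapsto\int\ell\,dG_{\mathbf p}$. Thus (5.1) holds with $\ell_{\mathbf p}=\ell$. ∎

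**Proof of Theorem 5.3.** Let $V^N\subset\mathbb C[z]_{\le NL}$ be the span of the products $P_{k_1}\cdots P_{k_N}$. Identify $\ell$ with the linear functional $z^y\mapsto\ell(y)$. Then $\mathcal L_N$ is the space of real functionals that annihilate $V^N$. Since $V^N$ is spanned by real polynomials,
$$\dim\mathcal L_N=NL+1-\dim V^N.\tag{C.2}$$
The curve $C$ spans a projective space $\mathbb P^{n-1}$, and $V^N$ is isomorphic to the degree-$N$ part of its homogeneous coordinate ring.

We use the theorem of Gruson, Lazarsfeld, and Peskine [8, Theorem 1.1]: a reduced, irreducible, non-degenerate curve of degree $d$ in $\mathbb P^{n-1}$ is $(d+3-n)$-regular. That is, its ideal sheaf $\mathcal J$ satisfies $H^i(\mathcal J(N))=0$ for $i\ge1$ and $N\ge d+3-n-i$. For lines and plane curves this is elementary.

For $N\ge d+2-n$, it follows that $V^N\cong H^0(\mathcal O_C(N))$ and $H^1(\mathcal O_C(N))=0$. Hence $\dim V^N$ equals the Hilbert polynomial $Nd+1-g$, and (C.2) gives the dimension formula.

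Now let $d=L$, and suppose $P_\pi$ has no zero in $Z$. The parametrization $\psi\colon\mathbb P^1\to C$ is the normalization. All singular points lie in the affine part of $C$ on which $P_\pi\ne0$. Its coordinate ring is $\mathcal A=\mathbb C[P_1/P_\pi,\dots,P_K/P_\pi]$. The normalization of $\mathcal A$ is the ring $\mathcal B$ of rational functions with poles only at the zeros of $P_\pi$.

The cokernel of $\mathcal O_C(N)\to\psi_*\mathcal O_{\mathbb P^1}(NL)$ is supported at the singular points, and division by $P_\pi^N$ identifies its sections with $\mathcal B/\mathcal A$. Taking global sections and using the two facts above gives the exact sequence
$$0\longrightarrow V^N\longrightarrow\mathbb C[z]_{\le NL}\xrightarrow{\ Q\,\mapsto\,Q/P_\pi^N\ }\mathcal B/\mathcal A\longrightarrow0.$$

A functional on $\mathcal B$ that annihilates $\mathcal A$ also annihilates the conductor, an ideal of $\mathcal B$ whose zeros lie in $Z$. It is therefore a finite combination of evaluations and derivatives at $Z$. Thus the dual of $\mathcal B/\mathcal A$ is $\Theta$, and
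$$\mathcal L_N=\big\{\,y\mapsto\operatorname{Re}\,\theta(z^y/P_\pi^N)\ \big|\ \theta\in\Theta\,\big\}.$$

For $G$ near $G_{\boldsymbol\pi}$, the ratio $P_G/P_\pi^N$ is close to $1$ near $Z$, so its principal logarithm is holomorphic there. Differentiation shows that the displayed functions are the influence functions of the rules $H_\theta$.

For $\mathbf p$ near $\boldsymbol\pi$, we have $\log(P_{G_{\mathbf p}}/P_\pi^N)=\log(1+\eta)$, where $\eta\in\mathcal A$ is small near $Z$. The logarithmic series converges uniformly near $Z$, and $\theta$ annihilates its partial sums. Hence $H_\theta(G_{\mathbf p})=0$. ∎

**Proof of Corollary 5.4.** Up to rescaling each polynomial, the models are Zariski dense among all $K$-tuples of complex polynomials of degree at most $L$. Statements about general tuples therefore hold outside a proper algebraic subset of the models.

For i), a general projection of the rational normal curve of degree $L$ to the plane is birational and has only ordinary double points [10, Section IV.3]. A plane curve of degree $L$ has arithmetic genus $(L-1)(L-2)/2$, which for such a rational curve is the number of double points. Apply Theorem 5.3 with $d=L$ and $n=3$.

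For ii), suppose first that $K\ge L+1$. Then generically $V=\mathbb C[z]_{\le L}$, and both sides vanish. Otherwise, we use the maximal rank theorem for rational curves, due to Hirschowitz [11] in $\mathbb P^3$ and to Ballico and Ellia [2] in higher dimensions. It states that for a general rational curve of degree $L\ge K-1$ in $\mathbb P^{K-1}$, $K\ge4$, the restriction map
$$H^0(\mathcal O_{\mathbb P^{K-1}}(N))\to H^0(\mathcal O_{\mathbb P^1}(NL))$$
is injective or surjective for every $N$. Hence $\dim V^N=\min\big\{\binom{N+K-1}{K-1},\,NL+1\big\}$, and (C.2) concludes the proof. ∎
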